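# Counting the Features that a Sigmoid Hebb Neuron Can Learn with a Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Peper and Noda showed that a Hebb rule with a sigmoid nonlinearity learns a feature only if the largest eigenvalue of the input covariance exceeds a threshold $\theta$. This paper determines how many features the covariance allows. Let the sigmoid be bounded and odd about its base, let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues above $\theta$, and let all eigenvalues stay a fixed factor away from $\theta$. We count the stationary points with a fixed, sufficiently small stability margin. Their maximum number, over all inputs with the given covariance, is of order $\prod_{i=1}^{k-1}\lambda_i/\theta$. The constants depend on the dimension, the margin, the gap, and the sigmoid, but not on the eigenvalues. For a class of unbounded sigmoids, which includes a smoothed square root, the number is bounded independently of the covariance.

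## 1 Introduction

A neuron trained by an unsupervised Hebb rule settles on a weight vector that represents a feature of its input. Following a similar rule of Amari [1], Peper and Noda [8] study learning with the averaged dynamics

$$\dot w=\mathrm E[x\,S(x^Tw-h)]-cw, \tag{1}$$

where $x\in\mathbb R^n$ is a zero-mean input, $c>0$, and $S$ is a sigmoid that is steepest at its base $-h$. They find that learning is suppressed exactly when the largest covariance eigenvalue $\lambda_1$ is at most $\theta=c/S'(-h)$. Above this threshold, they establish that nonzero stationary points exist, and they suggest that inputs symmetric with respect to the eigenvectors lead to the first principal component. Their criterion uses nothing but the covariance. How much more can the covariance tell about the stable points?

Related counts are known for recurrent networks, whose fixed points obey an equation of the same type. The expected number of attractors in a random analog memory falls exponentially as the gain is reduced [10]. In low-rank networks, one Gaussian population with simple real eigenvalues gives at most two stable points, whereas mixtures can give arbitrarily many [2]. For piecewise linear networks with $M$ neurons and rank $n$, the fixed points lie in $O(M^n)$ linear regions [7]. Expected numbers of minima of related supervised losses are studied in [5, 6]. These counts depend on a random model or on the size of the system. We know of no earlier sharp count in terms of the spectrum alone.

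This paper counts the stationary points near which (1) contracts at rate at least $\eta c$. Some restriction of this kind is needed, since an isotropic Gaussian input above threshold has a whole sphere of energy minima. Let $k\ge1$ eigenvalues exceed $\theta$. For odd sigmoids and a spectral gap below $\theta$, we prove that the count is at most a constant times

$$P(\Sigma)=\prod_{i=1}^{k-1}\frac{\lambda_i}{\theta}. \tag{2}$$

The constant depends only on $n$, $\eta$, and the gap, and for tanh no gap is needed. For bounded odd sigmoids, a gap above $\theta$, and small $\eta$, we construct inputs that attain this order for every such covariance.

The upper bound adapts the restriction step used to count the cells of a hyperplane arrangement [11]. It also borrows from cuttings [3] the idea of regions crossed by few hyperplanes. Cuttings cost the $n$th power of the total weight, here $\operatorname{tr}\Sigma$. We use sublevel sets of the energy as regions, which lets each eigenvalue enter separately.

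Section 2 sets up the model. Section 3 bounds the count by a determinant, and section 4 sharpens this to (2). Section 5 gives the construction, and section 6 treats unbounded sigmoids. A discussion closes the paper.

## 2 The Neuron and its Stable Features

Let $n\ge2$. The input has mean $0$ and a finite covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. It need not have a density. Put $\sigma(z)=(S(z-h)-S(-h))/S'(-h)$. We use the conditions of [8] in the following form.

- **C1.** $\sigma'$ is continuous and tends to $0$ at $\pm\infty$.
- **C2.** $\sigma'$ is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and equal to $1$ only at $0$.

An *$\eta$-stable feature*, for $0<\eta\le1$, is a nonzero stationary point of (1) at which

$$cI-\mathrm E[xx^TS'(x^Tw-h)]\succeq\eta cI.$$

Their number is denoted by $N_\eta$.

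Replacing $x$ by $x/\sqrt\theta$ and $w$ by $\sqrt\theta\,w$, and rescaling time, we may take $c=\theta=1$ in all proofs. Then (1) is gradient descent on

$$J(w)=\tfrac12|w|^2-\mathrm E\,T(x^Tw),\qquad T(z)=\int_0^z\sigma .$$

This function is $C^2$ and tends to infinity with $|w|$. Its Hessian is $I-\mathrm E[xx^T\sigma'(x^Tw)]\preceq I$.

Changes of the Hessian can be charged to hyperplanes. Let $\rho=|d\sigma'|$, a measure of mass $2$ on $\mathbb R$. Associate with each pair $(y,b)$ the hyperplane $H=\{w:y^Tw=b\}$, and give these pairs the measure

$$\nu=\mathrm{law}(x)\otimes\rho+B\,\mathcal N(0,I)\otimes\delta_0 .$$

The second term consists of auxiliary hyperplanes through the origin, with a weight $B\ge0$ chosen later. We have

$$G:=\int yy^T\,d\nu=2\Sigma+BI.$$

Let $F$ be an affine subspace with direction space $V$, and let $y_V$ be the projection of $y$ on $V$. For compact $K\subset F$, define

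$$m_F(K)=\int|y_V|^2\,\mathbf 1[H\cap K\ne\emptyset]\,d\nu .$$

Since $|\sigma'(z)-\sigma'(z')|\le\rho([z,z'])$ for $z\le z'$, the Hessians of the restriction $J|_F$ satisfy

$$\big\|\nabla^2(J|_F)(p)-\nabla^2(J|_F)(q)\big\|_{\rm op}\le m_F([p,q]). \tag{3}$$

## 3 Restricting the Energy to Hyperplanes

Call $p$ an *$\alpha$-minimum on $F$* if $J|_F$ has zero gradient and Hessian at least $\alpha I$ at $p$. If $F$ is a single point, this holds trivially. The following lemma passes minima on $F$ down to its hyperplanes without merging them.

**Lemma 1.** Let $0<\tau<\alpha$. Let $p$ be an $\alpha$-minimum on $F$, and suppose that the closed ball of radius $r$ about $p$ in $F$ has $m_F\ge\tau$. There is a compact set $K(p)\subset F$ with these properties.

1. $m_F(K(p))\ge\tau$.
2. If $H$ meets $K(p)$ and $y_V\ne0$, then $K(p)$ contains an $(\alpha-\tau)$-minimum on $F\cap H$.
3. Every $q\in K(p)$ satisfies $J(q)\ge J(p)$ and $|q-p|\le r/\sqrt{\alpha-\tau}$.
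4. The sets belonging to different points $p$ are disjoint.

*Proof:* We work within $F$. For $t\ge J(p)$, let $K_t$ be the component of $\{J\le t\}$ that contains $p$. It is compact. Put $t^*=\inf\{t:m_F(K_t)\ge\tau\}$ and $K=K(p)=K_{t^*}$. The bound $\nabla^2J\preceq I$ gives $t^*\le J(p)+r^2/2$.

A nested intersection of compact connected sets is connected, so $K=\bigcap_{t>t^*}K_t$. A hyperplane that meets all these $K_t$ meets $K$, and property 1 follows.

We claim that $K$ is convex, is relatively open in $\{J\le t^*\}$, and has Hessian at least $(\alpha-\tau)I$ throughout. If $t^*=J(p)$, then $K=\{p\}$ and the claim is clear.

Otherwise, let $J(p)\le t<t^*$ and $q\in K_t$. Any hyperplane that meets $[p,q]$ meets the connected set $K_t$, so (3) gives the Hessian bound on $K_t$. Hence $K_t$ is locally convex. A closed, connected, locally convex subset of Euclidean space is convex (the Tietze–Nakajima theorem [9]). Therefore the closure $K^-$ of $\bigcup_{t<t^*}K_t$ is convex and obeys the Hessian bound.

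Take $q\in K^-$ and an open ball $U$ about $q$ on which $J$ is convex. It contains a point $q'$ of some $K_t$ with $t<t^*$. If $q''\in U$ and $J(q'')\le t^*$, then $J<t^*$ on $[q',q'')$, so $q''\in K^-$. Thus $K^-$ is both open and closed in $\{J\le t^*\}$, and it equals $K$. This proves the claim.

By relative openness, a minimizer of $J$ on $K\cap H$ is a local minimizer on $F\cap H$, which gives property 2. Property 3 follows from

$$J(p)+\tfrac12(\alpha-\tau)|q-p|^2\le J(q)\le J(p)+\tfrac12r^2.$$

Finally, components of sublevel sets are either nested or disjoint. Nesting would put two critical points in a convex set on which $J$ is strictly convex, so property 4 holds. □

The counts integrated below are Borel functions of the hyperplanes. Indeed, the linearly independent tuples whose intersection has at least $m$ counted points form a projection of a $\sigma$-compact set.

**Corollary 1.** Under C1 and C2, $N_\eta\le\det\big(I+4n^2\Sigma/(\eta\theta)\big)$.

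*Proof:* Take $B=0$ and $\tau=\eta/2n$. For $F$ of codimension $j$, let $M(F)$ count the $(\eta-j\tau)$-minima on $F$. If no ball in $F$ has $m_F\ge\tau$, then $M(F)\le1$ by (3). Otherwise lemma 1 applies to every counted point. In both cases,

$$M(F)\le1+\tau^{-1}\int|y_V|^2M(F\cap H)\,d\nu .$$

On iteration, the squared projections multiply to the Gram determinant of $y_1,\dots,y_j$. By the Cauchy–Binet formula, its integral is $j!\,e_j(2\Sigma)$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. Hence $N_\eta\le\sum_j\tau^{-j}j!\,e_j(2\Sigma)$. Now use $j!\le n^j$. □

For fixed $n$ and $\eta$, this bound is of order $\lambda_1\cdots\lambda_k$. We next remove the factor $\lambda_k$.

## 4 The Sharp Upper Bound

**Theorem 1.** Let $\sigma$ be odd and satisfy C1 and C2, and let $0<\gamma\le1$. Suppose that exactly $k\ge1$ eigenvalues exceed $\theta$, and that $\lambda_{k+1}\le(1-\gamma)\theta$ if $k<n$. Then

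$$N_\eta\le\left(\frac{4\cdot10^4\,n^2}{\gamma^2\eta}\right)^{n+1}P(\Sigma).$$

For $\sigma(z)=\tanh(az)/a$, the bound holds with $\gamma=\eta/2$ and no gap assumption.

For the proof, fix $\tau=\eta/2n$, $\delta=\sqrt\gamma/4n$, and $B=10^4/\gamma^2$. Let $\Pi$ be the projection on the span of $u_1,\dots,u_k$. For $0\le j\le n$, define the increasing sets

$$\Omega_j=\Big\{p\ne0:\ |\Pi p|\ge(\sqrt\gamma-2j\delta)|p|,\ \ J(p)\ge-\tfrac12(1-\delta)^{-2j}|p|^2\Big\}.$$

For $F$ of codimension $j$, let $N(F)$ count the $(\eta-j\tau)$-minima on $F$ that lie in $\Omega_j$.

**Lemma 2.** Every $\eta$-stable feature lies in $\Omega_0$. Thus $N_\eta=N(\mathbb R^n)$.

*Proof:* Put $z=x^Tw$. Stationarity gives $\mathrm E[z\sigma(z)]=|w|^2$. Both $T(z)$ and $\sigma(z)^2$ are at most $z\sigma(z)$, so $J(w)\ge-|w|^2/2$ and $\mathrm E\,\sigma(z)^2\le|w|^2$. This settles the case $k=n$.

Otherwise put $v=w-\Pi w$. Applying Cauchy–Schwarz to $|v|^2=\mathrm E[x^Tv\,\sigma(z)]$ gives

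$$|v|^2\le\lambda_{k+1}\,\mathrm E\,\sigma(z)^2\le(1-\gamma)|w|^2 .$$

For tanh we use instead the known Wilker-type inequality $z\sigma-z^2\sigma'\le2(z\sigma-\sigma^2)$. After scaling to $a=1$ and multiplying by $\cosh^2z$, it reads

$$z^2+z\sinh z\cosh z-2\sinh^2z=\sum_{m\ge3}\Big(\frac m2-1\Big)\frac{(2z)^{2m}}{(2m)!}\ge0.$$

The margin now gives $\eta|w|^2\le\mathrm E[z\sigma-z^2\sigma']\le2(|w|^2-\mathrm E\,\sigma^2)$. Since $\lambda_{k+1}\le1$, it follows that $|v|^2\le(1-\eta/2)|w|^2$. □

The auxiliary hyperplanes keep the successive minima within the sets $\Omega_j$.

**Lemma 3.** Suppose that $\dim F\ge2$, or that $F$ is a line whose unit direction $v$ has $|\Pi v|\le\sqrt\gamma/4$. Then

$$N(F)\le\tau^{-1}\int|y_V|^2N(F\cap H)\,d\nu .$$

*Proof:* Let $F$ have codimension $j$, and let $p$ be counted by $N(F)$. There is a unit vector $v\in V$ whose angle with $p$ has sine $s\ge\sqrt\gamma/4$. This is clear if $\dim F\ge2$. For a line, $s$ is the distance from $p/|p|$ to $\mathbb Rv$, and applying $\Pi$ shows that $s\ge\sqrt\gamma/2-\sqrt\gamma/4$.

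Put $r_0=\delta\sqrt{\eta/2}$ and $r=r_0|p|$. For standard Gaussian $y$, write

$$y^Tp=|p|g_1,\qquad y^Tv=\pm\sqrt{1-s^2}\,g_1+sg_2,$$

with $g_1,g_2$ independent and standard. The event $|g_2|\ge1$, $|g_1|\le sr_0/2$ has probability at least $sr_0/10$. On this event, $|y^Tv|\ge s/2$ and $|y^Tp|\le r|y^Tv|$. Therefore

$$m_F([p-rv,p+rv])\ge Bs^3r_0/40\ge\tau .$$

Lemma 1 applies with $\alpha-\tau\ge\eta/2$. Each $q\in K(p)$ has $|q-p|\le\delta|p|$ and $J(q)\ge J(p)$. Thus $|q|\ge(1-\delta)|p|$, and the unit vectors along $p$ and $q$ differ by at most $2\delta$. Hence $K(p)\subset\Omega_{j+1}$, and properties 1, 2, and 4 give the inequality. □

The factor $\lambda_k$ is saved on the last line of the recursion. Write $\|p\|^2=p^TGp$, and define

$$f_H(p)=\min\{(y^Tp)^2,b^2\},\qquad Z_\varepsilon=\Big\{p\ne0:\int f_H(p)\,d\nu\le\varepsilon^2\|p\|^2\Big\}.$$

The auxiliary hyperplanes have $f_H=0$. Oddness gives $\rho(|b|>t)=2\sigma'(t)$, so

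$$\int\min\{z^2,b^2\}\,d\rho=4\int_0^{|z|}t\sigma'(t)\,dt\le4T(z).$$

On $\Omega_n$ we have $\mathrm E\,T(x^Tp)\le\frac32|p|^2$, because $(1-\delta)^{-2n}\le16/9$. We also have $\|p\|^2\ge2\lambda_k|\Pi p|^2\ge\gamma\lambda_k|p|^2/2$. Consequently,

$$\Omega_n\subset Z_\varepsilon\quad\text{for}\quad\varepsilon^2=\frac{12}{\gamma\lambda_k}. \tag{4}$$

For a line $L$, let $p_H$ be the point where $H$ crosses it. Integrals involving $p_H$ omit the hyperplanes parallel to $L$.

**Lemma 4.** Let $L$ be a line and let $\varepsilon>0$ be arbitrary. Every compact subset of $L\cap Z_\varepsilon$ is covered by at most four intervals contained in $L\cap Z_{5\varepsilon}$. Moreover,

$$\int\frac{b^2}{\|p_H\|^2}\,\mathbf 1[p_H\in Z_\varepsilon]\,d\nu\le50\,\varepsilon^2 .$$

*Proof:* Parametrize $L$ by $p(t)=p_0+td$, where $\|d\|=1$ and $p_0^TGd=0$. We treat $t\ge0$, the other half being the same. Let $X$ be a nonempty compact set of such $t$ with $p(t)\in Z_\varepsilon$. Put $t_1=\min X$ and $D=\|p(t_1)\|>0$, and write $p_i=p(t_i)$.

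Let $t_2=\max(X\cap[t_1,t_1+D])$. For $t\in[t_1,t_2]$, the point $p(t)$ lies between $p_1$ and $p_2$ and has norm at least $D$. Hence

$$\frac{f_H(p(t))}{\|p(t)\|^2}\le\frac{f_H(p_1)+f_H(p_2)}{D^2}.$$

Since $\|p_2\|\le2D$, the right side has integral at most $5\varepsilon^2$.

Let $t_3=\min(X\cap[t_1+D,\infty))$, if it exists, and put $D'=t_3-t_1\ge D$. For $t\ge t_3$ we have $p(t)=(1-s)p_1+sp_3$ with $s\ge1$, and $\|p(t)\|\ge t\ge sD'$. Hence

$$\frac{f_H(p(t))}{\|p(t)\|^2}\le\frac{4\,(f_H(p_1)+f_H(p_3))}{D'^2}.$$

Since $\|p_1\|\le D'$ and $\|p_3\|\le2D'$, the right side has integral at most $20\varepsilon^2$.

The two intervals cover $X$. Integrating at a fixed $t$ shows that they lie in $Z_{5\varepsilon}$. Evaluating instead at $p(t)=p_H$, where $f_H=b^2$, bounds the contribution of $X$ by $25\varepsilon^2$. Exhausting both half-lines by compact sets completes the proof. □

*Proof of theorem 1:* Take $\varepsilon$ from (4). We first show that every line $L$, with direction vector $d$ of any length, satisfies

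$$|d|^2N(L)\le4\varepsilon^2\|d\|^2+\tau^{-1}\int(y^Td)^2\,\mathbf 1[p_H\in Z_{5\varepsilon}]\,d\nu . \tag{5}$$

If $|\Pi d|\le\sqrt\gamma|d|/4$, this follows from lemma 3 and (4). Otherwise $|d|^2\le\varepsilon^2\|d\|^2$. Take any finite set of points counted by $N(L)$. By lemma 4, all but at most three of the gaps between consecutive points lie in $Z_{5\varepsilon}$. By Rolle's theorem, the second derivative of $J|_L$ vanishes inside each gap. By (3), the segment from the left endpoint to that zero has $m_L\ge\eta/2\ge\tau$. These segments are disjoint, and (5) follows.

Now apply lemma 3 a total of $n-1$ times, starting from $\mathbb R^n$. This gives

$$N_\eta\le\tau^{1-n}\int|d|^2\,N(H_1\cap\dots\cap H_{n-1})\,d\nu^{n-1},$$

where $d$ is defined by $d^Ty=\det(y_1,\dots,y_{n-1},y)$. Inserting (5) yields $N_\eta\le\tau^{-n}(4\tau\varepsilon^2I_1+I_2)$, with

$$I_1=\int\|d\|^2d\nu^{n-1}=\int\det(y_1,\dots,y_n)^2\,d\nu^n=n!\det G,$$

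$$I_2=\int\det(y_1,\dots,y_n)^2\,\mathbf 1[p\in Z_{5\varepsilon}]\,d\nu^n .$$

Here $p$ is the common point of $H_1,\dots,H_n$. Let $d_i$ be formed like $d$ from all the normals except $y_i$. Cramer's rule gives $\det(y_1,\dots,y_n)\,p=\sum_i\pm b_id_i$, and therefore

$$\det(y_1,\dots,y_n)^2\le n\sum_{i=1}^n\|d_i\|^2\,\frac{b_i^2}{\|p\|^2}.$$

In the $i$th term, integrate over $H_i$ first, using lemma 4 with $5\varepsilon$ on the line cut out by the other hyperplanes. The result is $I_2\le1250\,n^2\varepsilon^2I_1$. Since $\det G\le(2B)^n\lambda_1\cdots\lambda_k$, we obtain

$$N_\eta\le1251\,n^2\,\frac{12}{\gamma\lambda_k}\,n!\,\Big(\frac{4nB}{\eta}\Big)^n\lambda_1\cdots\lambda_k,$$

which implies the stated bound. □

## 5 Inputs that Attain the Bound

Let $\sigma$ be odd and bounded, with limit $\sigma_\infty$. Fix $A>1$ so large that $\ell=A\sigma_\infty$ satisfies $\sigma(\ell/4)\ge\frac{15}{16}\sigma_\infty$. Each $A$ units of variance will add one step to a staircase with a stable point on every level.

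**Lemma 5.** For each $m\ge0$ there are $\beta_1<\dots<\beta_m$, symmetric about $0$, such that $\phi(\xi)=A\sum_j\sigma(\xi-\beta_j)$ has $m+1$ fixed points at which $\phi'\le\frac12$.

*Proof:* The case $m=0$ is trivial. Consider the symmetric vectors $\beta$ with $|\beta_j|\le m\ell$ and $\beta_{j+1}-\beta_j\ge\ell$. They form a nonempty compact convex set. The map $\beta\mapsto(\phi(\beta_j))_j$ preserves this set, because $\phi$ is odd, $|\phi|\le m\ell$, and

$$\phi(\beta_{j+1})-\phi(\beta_j)\ge2A\sigma(\ell)\ge\ell.$$

Brouwer's theorem provides a vector $\beta$ with $\phi(\beta_j)=\beta_j$ for all $j$.

For $0<t\le\ell/2$, concavity gives $A\sigma(t)>t$. Hence $\phi(\beta_j+t)>\beta_j+t$ and $\phi(\beta_j-t)<\beta_j-t$. As $\phi$ is bounded, each of the $m+1$ intervals determined by the $\beta_j$ contains a fixed point at distance more than $\ell/2$ from every $\beta_j$. At such a point,

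$$\phi'\le2A\sum_{q\ge0}\sigma'\big(\tfrac\ell2+q\ell\big)\le\frac{8A}{\ell}\int_{\ell/4}^\infty\sigma'\le\frac12 .\qquad\square$$

**Theorem 2.** Let $\sigma$ be odd and bounded and satisfy C1 and C2, and let $\gamma>0$. There is $\eta_0=\eta_0(\sigma,\gamma)>0$ with the following property. Let $\Sigma$ be positive definite, with exactly $k\ge1$ eigenvalues above $\theta$ and with $\lambda_k\ge(1+\gamma)\theta$. Then some input with covariance $\Sigma$ has

$$N_{\eta_0}\ge2\prod_{i<k}\Big(1+\Big\lfloor\frac{\lambda_i}{A\theta}\Big\rfloor\Big)\ge2A^{1-k}P(\Sigma).$$

The input is a finite Gaussian mixture, invariant under the reflection of each eigenvector. The constructed features can be made to point arbitrarily close to $\pm u_k$.

*Proof:* Let $z_0>0$ solve $\lambda_k\sigma(z_0)=z_0$, and put $r=z_0/\sqrt{\lambda_k}$. Then $r$ is a fixed point of $t\mapsto\sqrt{\lambda_k}\,\sigma(\sqrt{\lambda_k}\,t)$, with slope $z_0\sigma'(z_0)/\sigma(z_0)$.

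The ratio $z\sigma'(z)/\sigma(z)$ is continuous and below $1$ for $z>0$. Also $z\sigma'(z)\to0$ at infinity, since $\sigma'$ is monotone and integrable there. The gap keeps $z_0$ away from $0$. So the slope is at most $1-2\eta_0$ for some $\eta_0(\sigma,\gamma)\in(0,\frac14]$.

For each $i\ne k$, put $m_i=\lfloor\lambda_i/A\rfloor$, which is $0$ for $i>k$, and take $\beta_{ij}$ and $\phi_i$ from lemma 5. For large $R$, let $x$ take the following values:

- $\pm(Ru_i-\beta_{ij}u_k/r)$, each with probability $A/(2R^2)$;
- $\pm Ru_i\pm\sqrt R\,u_k$, each of the four with probability $(\lambda_i-Am_i)/(4R^2)$;
- $\pm a_Ru_k$, sharing the remaining probability equally.

Choose $a_R>0$ to make the variance along $u_k$ equal to $\lambda_k$, so that $a_R\to\sqrt{\lambda_k}$. This distribution has the stated symmetry and covariance $\Sigma$.

In the coordinates $\xi_i=R\,u_i^Tw$ and $t=u_k^Tw$, the stationarity equations are

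$$\xi_i=A\sum_j\sigma\big(\xi_i-\beta_{ij}t/r\big)+\frac{\lambda_i-Am_i}{2}\Big[\sigma(\xi_i+\sqrt R\,t)+\sigma(\xi_i-\sqrt R\,t)\Big],$$

$$t=a_R\,\sigma(a_Rt)+O(1/R),$$

where the error is bounded in $C^1$. On compact subsets of $\{t>0\}$, the bracket tends to $0$ in $C^1$, because $\sigma$ is odd and bounded and $z\sigma'(z)\to0$.

The limiting system is triangular. It has $\prod_{i\ne k}(m_i+1)$ nondegenerate solutions, with $t=r$ and each $\xi_i$ a fixed point from lemma 5. All of them persist for large $R$, and the corresponding weight vectors tend to $ru_k$.

At these points, the matrix $\mathrm E[xx^T\sigma'(x^Tw)]$ has off-diagonal entries $O(R^{-1/2})$ in the eigenbasis. Its diagonal entries tend to $\phi_i'(\xi_i)\le\frac12$ and to $\lambda_k\sigma'(z_0)\le1-2\eta_0$. For large $R$, these points and their negatives are therefore $\frac32\eta_0$-stable.

Finally, replace $x$ by $\sqrt{1-s}\,x+\sqrt s\,g$, with $g\sim\mathcal N(0,\Sigma)$ independent of $x$. This preserves the covariance and the symmetry. As $s\to0$, the energy converges locally in $C^2$ by dominated convergence. For small $s$, all the features persist with margin $\eta_0$. □

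Theorems 1 and 2 together determine the extremal count.

**Corollary 2.** Let $\sigma$ be odd and bounded and satisfy C1 and C2. Fix $0<\gamma<1$ and $0<\eta\le\eta_0(\sigma,\gamma)$. Let $\Sigma$ be positive definite, with $k\ge1$ eigenvalues above $\theta$ and none in $((1-\gamma)\theta,(1+\gamma)\theta)$. Then the maximum over inputs with covariance $\Sigma$ satisfies

$$\log\max N_\eta=\sum_{i=1}^{k-1}\log\frac{\lambda_i}{\theta}+O(n\log n),$$

where the implied constant depends only on $\sigma$, $\gamma$, and $\eta$.

## 6 Sigmoids without Saturation

Peper and Noda also admit unbounded sigmoids, and give the signed square root as an example. Theorem 2 cannot be extended to all such sigmoids. The next result covers the smoothed square root, $\sigma'(z)=(1+z^2)^{-1/4}$.

**Theorem 3.** Let $\sigma$ be odd and satisfy C1 and C2. Suppose that $z^a\sigma'(z)$ is nondecreasing on $(0,\infty)$ for some $0<a<1$. Then $N_\eta\le C(n,\eta,a)$ for every input of finite variance.

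*Proof:* For $z\ne0$, the mean of $\sigma'$ between $z$ and $z+\Delta$ is at most $\sigma'(z)\psi(\Delta/z)$, where

$$\psi(t)=\int_0^1\max\{1,|1+ut|^{-a}\}\,du .$$

For $z=0$ the mean is at most $\sigma'(0)$. The function $\psi$ is bounded and tends to $1$ at $0$ and at $\pm\infty$. Choose $M\ge1$ so that $\psi\le M$ everywhere, and $\psi(t)\le1+\eta/2$ unless $1/M\le|t|\le M$.

Let $w$ and $w+Dv$ be $\eta$-stable features, with $|v|=1$ and $D>0$, and put $z=x^Tw$. Subtracting their stationarity equations and projecting on $v$ gives

$$1\le(1+\tfrac\eta2)(1-\eta)+M\,\mathrm E\Big[(x^Tv)^2\sigma'(z);\ \tfrac1M\le\tfrac{D|x^Tv|}{|z|}\le M\Big].$$

The expectation is thus at least $\eta/2M$. The measure $\pi_w=|x|^2\sigma'(z)\,\mathrm{law}(x)$ has mass at most $n$, by stability. Put $\kappa^2=\eta/(4Mn)$. The inputs with $|x^Tv|\le\kappa|x|$ contribute at most $\eta/4M$ to the expectation. Hence

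$$\pi_w\big\{x:\ \kappa D/M\le|z|/|x|\le MD\big\}\ge\frac{\eta}{4M}.$$

These sets are disjoint for distances $D$ that differ by a factor of at least $\Lambda=2M^2/\kappa$. So at most $l=\lfloor4Mn/\eta\rfloor$ distances from $w$ to other features can be pairwise separated by that factor.

A finite set of positive diameter can be split into at most $(1+8\Lambda)^n$ parts whose diameters are smaller by a factor $2\Lambda$. Suppose there were more than $(1+8\Lambda)^{nl}$ features. Repeatedly keeping the largest part would give $l+1$ nested sets, each with at least two points. A point $w$ of the last set has, in each of these sets, a partner at a distance of at least half that set's diameter. This gives $l+1$ distances separated by the factor $\Lambda$, a contradiction. □

## 7 Discussion

The threshold of [8] governs the number of robustly stable features as well as their existence. The sum in corollary 2 also supports the reading of variance as information content. Under reverse water-filling at level $\theta$, a Gaussian source with covariance $\Sigma$ has rate $\frac12\sum_{i\le k}\log(\lambda_i/\theta)$ [4]. The sum in corollary 2 is twice this rate, with the weakest active component left out.

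In the construction, that component maintains the length of the weight vector, while the stronger components create the alternatives. When $\lambda_k<\lambda_1$, the constructed features are nearly orthogonal to $u_1$. Symmetry with respect to the eigenvectors therefore does not ensure principal component analysis. These inputs rely on rare large patterns, and their features lie close together. We make no claim about typical inputs.

Theorem 1 also applies to a recurrent network $\dot v=-v+W\tanh v$ with $M$ neurons and a positive semidefinite matrix $W$ of rank $n\ge2$. Write $W=XX^T/M$ with $X$ of size $M\times n$, and let $x$ be a random row of $X$ with a random sign. The fixed points are $v=Xw$ with $\nabla J(w)=0$, and $\Sigma$ has the nonzero eigenvalues of $W$. Suppose that $k\ge1$ of these exceed $1$. Then at most $C(n,\eta)\,\lambda_1\cdots\lambda_{k-1}$ fixed points have all their Jacobian eigenvalues at most $-\eta$, however large $M$ is.

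We have not determined the best dependence on $\eta$, whether the error $O(n\log n)$ can be reduced to $O(n)$, or whether theorem 1 needs oddness.
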